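# Randomly Augmented Active Subspaces in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for an active subspace bounds the surrogate's mean squared error by a conditional Poincaré constant times the sum of the discarded eigenvalues. That constant can be infinite for log-concave inputs. We show that, for every log-concave law on a Hilbert space, adding $m$ random directions replaces it by a universal multiple of $\|Z\|^2/m$, where $Z$ is the discarded part of the input. Suppose the gradient has a fourth moment and the eigenvalues of the input covariance and the active subspace operator decay like $j^{-a}$ and $j^{-b}$. Then $N$ linear features achieve error $O(N^{1-a-b})$, where the standard bound gives $O(N^{1-b})$. This is the rate known for Gaussian inputs, and it is minimax optimal. We also treat bounded multimodal laws and Monte Carlo estimates of the subspace.

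## 1 Introduction

Many computational models take a function as input and return a number. Dimension reduction seeks a few linear features of the input from which that number can be predicted.

Let $U$ have law $\rho$ on a separable Hilbert space $\mathcal H$, and let $f$ be a differentiable functional. Kundu and Wycoff (2025) study the *active subspace operator*
$$
\mathcal C=\mathbb E[\nabla f(U)\otimes\nabla f(U)],
$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading $n$-dimensional eigenspace $\mathcal A_n$. Under an additional assumption, their Theorem 2 states that
$$
\mathbb E\big(f(U)-\mathbb E[f(U)\mid P_{\mathcal A_n}U]\big)^2\le C_\star\,\tau_n,
\qquad \tau_n:=\sum_{i>n}\lambda_i. \tag{1}
$$
This extends Theorem 3.1 of Constantine et al. (2014), whose argument needs a uniform bound on the Poincaré constants of the conditional laws given the active variables.

Inequality (1) has two weaknesses. A finite constant need not exist, even for independent exponential coefficients. And when it does exist, a fixed constant takes no advantage of the decaying spectrum of the input covariance.

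We address both by letting the surrogate see some random linear measurements in addition to the active variables. Our contributions are:

1. For every log-concave law, we prove a weighted version of (1) whose constant is $O(1/m)$, where $m$ is the number of random directions (Theorem 1).
2. We deduce that the optimal polynomial convergence rates for Gaussian inputs hold for all log-concave inputs (Theorem 2).
3. We show that the order $1/m$ and these rates are optimal, and that the weight cannot be replaced by a constant (Propositions 1 and 2).
4. We give a Monte Carlo guarantee that needs no spectral gap (Theorem 3).

## 2 Motivation and Background

We first review the available error bounds, and then explain why random directions should help.

### 2.1 Error Bounds for Gradient-Based Reduction

The strongest results concern Gaussian inputs. Let $\Sigma$ be the input covariance, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathcal C^{1/2}\Sigma^{1/2}$. Zahm et al. (2020) construct $N$ features with error at most $\sum_{j>N}s_j^2$, and Luo et al. (2025) treat the Hilbert space case. Otto et al. (2023) identify the construction with balanced truncation and suggest that similar bounds hold for much larger classes of laws. We use their balanced coordinates to prove Theorem 2.

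Uniform conditional inequalities are also known for bounded perturbations of uniformly log-concave laws (Zahm et al., 2022). Teixeira Parente et al. (2020) show that they fail for exponential inputs. For log-concave laws and Lipschitz $f$, they obtain a bound of the weaker order $\tau_n^{1/(1+\varepsilon)}$, with an estimate of the constant that depends on the ambient dimension. Recent treatments in function space continue to assume Poincaré-type inequalities for their gradient-based bounds (Baptista et al., 2026; Schwab et al., 2026).

Without any conditioning, the Poincaré constant of a log-concave law is $O(\operatorname{trace}\Sigma)$ (Bobkov, 1999). It is now known to be $O(\|\Sigma\|_{\rm op})$, following the resolution of the Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026). Applied to conditional laws, that theorem leaves their covariances to be controlled, and these can be unbounded. We do not use it.

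### 2.2 Why Random Directions Help

Take $f(u)=\langle a,u\rangle$ and independent white noises $\gamma_1,\dots,\gamma_m$. The estimate $\frac1m\sum_j\gamma_j(a)\gamma_j(u)$ is unbiased and has variance at most $2\|u\|^2\|a\|^2/m$. Thus random measurements evaluate a linear functional accurately in any dimension.

For nonlinear $f$ one cannot simply substitute $\frac1m\sum_j\gamma_j(u)\gamma_j$ for $u$, because it has infinite norm. Theorem 1 says that a bound of the same form nevertheless holds for the posterior mean, with $\nabla f(U)$ in place of $a$.

Three earlier ideas lie behind the proof:

- Observing a log-concave vector in Gaussian noise makes its posterior uniformly log-concave. This is the basis of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).
- The back-projection $\sum_j\gamma_j(u)\gamma_j$ is a standard estimator in high-dimensional recovery (Plan et al., 2017).
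- Random information is often nearly optimal for linear recovery problems, with bounds involving a spectral tail divided by the number of measurements (Hinrichs et al., 2021).

We compute the posterior given the normalized back-projection exactly. It gains curvature in every direction except the radial one, and most of our work goes into that direction.

## 3 Augmented Active Subspaces in Hilbert Space

A law on $\mathcal H$ is *log-concave* if all its finite-dimensional marginals are. Such a law has all moments (Borell, 1974). Throughout, $f$ is continuously Fréchet differentiable on an open convex set $\Omega$ with $\rho(\Omega)=1$, and both $f(U)$ and $\|\nabla f(U)\|$ are square integrable. The letter $K$ denotes universal constants.

**Definition 1.** For a finite-dimensional subspace $\mathcal S$, put
$$
\operatorname{err}(\mathcal S)=\mathbb E\operatorname{Var}\big(f(U)\mid P_{\mathcal S}U\big),
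\qquad
\mathcal E_N=\inf_{\dim\mathcal S\le N}\operatorname{err}(\mathcal S).
$$

The left side of (1) is $\operatorname{err}(\mathcal A_n)$.

A *white noise* on a Hilbert space with orthonormal basis $(e_i)$ is a sequence $\gamma=(\gamma^i)$ of independent standard normal variables. It acts by $\gamma(x)=\sum_i\gamma^i\langle x,e_i\rangle$ on the Borel subspace where this series converges. Each fixed $x$ belongs to that subspace almost surely.

**Definition 2.** Fix a finite-dimensional subspace $\mathcal A$ and a point $\bar u$, and put
$$
Y=P_{\mathcal A}U,\qquad Z=P_{\mathcal A^\perp}(U-\bar u).
$$
Let $\Gamma=(\gamma_1,\dots,\gamma_m)$ be independent white noises on $\mathcal A^\perp$, independent of $U$, and write $\Gamma Z=(\gamma_j(Z))_{j\le m}$. The *augmented error* is
$$
\operatorname{err}_m(\mathcal A)=\mathbb E\operatorname{Var}\big(f(U)\mid Y,\Gamma,\Gamma Z\big).
$$

White noises are not elements of $\mathcal H$, but truncating them loses nothing in the limit. Let $\mathcal S_D$ be spanned by $\mathcal A$ and the vectors $\sum_{i\le D}\gamma_j^ie_i$, $j\le m$. Appendix C shows that
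$$
\mathcal E_{\dim\mathcal A+m}\le\limsup_{D\to\infty}\mathbb E\operatorname{err}(\mathcal S_D)\le\operatorname{err}_m(\mathcal A). \tag{2}
$$

**Theorem 1 (MSE bound for the augmented surrogate).** For every $\mathcal A$ and $\bar u$, the following hold.

(i) *(Log-concave laws.)* If $\rho$ is log-concave and $m\ge6$, then
$$
\operatorname{err}_m(\mathcal A)\le\frac{5400}{m-5}\,
\mathbb E\big[\|Z\|^2\,\|P_{\mathcal A^\perp}\nabla f(U)\|^2\big].
$$

(ii) *(One nonlinear feature.)* If $\rho$ is log-concave and $m\ge4$, then
$$
\mathbb E\operatorname{Var}\big(f(U)\mid Y,\Gamma,\Gamma Z,\|Z\|\big)
\le\frac1{m-3}\,\mathbb E\big[\|Z\|^2\,\|P_{\mathcal A^\perp}\nabla f(U)\|^2\big].
$$

(iii) *(Bounded, possibly multimodal laws.)* Suppose $d\rho\propto e^{-\Phi}d\nu$, where $\nu$ is log-concave, $\Phi:\mathcal H\to\mathbb R$ is continuous, and $\Phi+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\ge0$. If $\|Z\|\le R$ almost surely and $m-1>8\kappa R^2$, then
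$$
\operatorname{err}_m(\mathcal A)\le\frac{8R^2}{m-1-8\kappa R^2}\,
\mathbb E\|P_{\mathcal A^\perp}\nabla f(U)\|^2.
$$

*Proof.* Appendices A–C. ∎

To compare with (1), let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, let $\mathcal P_k$ be its leading $k$-dimensional eigenspace, and put $V_k=\sum_{j>k}\sigma_j$. From here on we take $\bar u=\mathbb EU$ unless stated otherwise.

**Corollary 1.** Let $\rho$ be log-concave, and assume $M_n:=(\mathbb E\|P_{\mathcal A_n^\perp}\nabla f(U)\|^4)^{1/2}<\infty$. For $k\ge0$ and $m\ge6$,
$$
\operatorname{err}_m(\mathcal A_n+\mathcal P_k)
\le\frac Km\Big(V_k+\sigma_{k+1}\log^2\big(e+M_n/\tau_n\big)\Big)\sum_{i>n}\lambda_i,
$$
where the right side is zero if $\tau_n=0$.

*Proof.* Appendix D. ∎

Take $k=2n$ and $m=n$, and note that $\sigma_{2n+1}\le V_n/n$. Provided $M_n/\tau_n\le e^{\sqrt n}$, using $4n$ features replaces $C_\star$ by $KV_n/n$, which is $o(1/n)$.

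We can do better by adapting both the subspace and the random directions to the pair $(\mathcal C,\Sigma)$. A product of two Hilbert–Schmidt operators is trace class, so $S_r:=\sum_{j>r}s_j$ is finite and tends to zero.

**Theorem 2 (Gaussian rates for all log-concave laws).** Let $\rho$ be log-concave, and assume $M:=(\mathbb E\|\nabla f(U)\|^4)^{1/2}<\infty$. For $r\ge0$, $m\ge6$ and $t\ge1$,
$$
\mathcal E_{r+m}\le\frac Km\Big(S_r\,(S_r+t^2s_{r+1})+e^{-t}M\operatorname{trace}\Sigma\Big).
$$
In particular, for $n\ge6$,
$$
\mathcal E_{3n}\le\frac Kn\Big(\sum_{j>n}s_j\Big)^2+\frac Kn\,e^{-\sqrt n}M\operatorname{trace}\Sigma. \tag{3}
$$

*Proof.* Appendix D. ∎

The fourth moment is the one Kundu and Wycoff assume for their Monte Carlo rate. Inequality (3) has three consequences.

- We always have $\mathcal E_N=o(1/N)$, whereas $\tau_N$ may tend to zero arbitrarily slowly.
- If $s_j=O(j^{-\alpha})$ with $\alpha>1$, then $\mathcal E_N=O(N^{1-2\alpha})$. This is the order of the Gaussian bound $\sum_{j>N}s_j^2$.
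- If $\sigma_j=O(j^{-a})$ and $\lambda_j=O(j^{-b})$ with $a,b>1$, then $s_{2j-1}\le\sqrt{\sigma_j\lambda_j}$ gives $\mathcal E_N=O(N^{1-a-b})$.

No choice of features improves these polynomial rates in the worst case.

**Proposition 1 (Lower bound).** Let $(\sigma_j)$ and $(\lambda_j)$ be positive, nonincreasing and summable. Let $\rho$ be a centered Gaussian law with covariance eigenvalues $(\sigma_j)$. For every $N$ there is a quadratic $f$ whose operator $\mathcal C$ has nonzero eigenvalues $\lambda_1,\dots,\lambda_{2N}$, with $M\le\sqrt3\sum_j\lambda_j$ and
$$
\mathcal E_N\ge\frac12\sum_{N<j\le2N}\sigma_j\lambda_j.
$$
Moreover, the constant in Theorem 1(i) cannot be smaller than $1/(8m+8)$, however the $m$ directions are chosen.

*Proof.* Appendix E. ∎

Our next result explains the weight $\|Z\|^2$. It builds on the exponential example of Teixeira Parente et al. (2020), and shows that no fixed number of additional directions restores an unweighted bound.

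**Proposition 2 (A weight is necessary).** There is a log-concave law on $\ell^2$ with the following property. For every $N\ge1$ and every $c<\infty$, some $f$ satisfies $\mathcal E_N>c\sum_{i>1}\lambda_i$.

*Proof.* Appendix E. ∎

## 4 Monte Carlo Estimation of the Subspace

In practice $\mathcal A_n$ is replaced by the leading eigenspace $\widehat{\mathcal A}_n$ of
$$
\widehat{\mathcal C}_B=\frac1B\sum_{b=1}^B\nabla f(U_b)\otimes\nabla f(U_b),
\qquad U_1,\dots,U_B\overset{\rm iid}{\sim}\rho.
$$
Theorem 1 holds for every subspace, so the factor $1/m$ also multiplies the sampling error. The random directions require no gradient evaluations.

**Theorem 3 (Estimated subspace).** Under the assumptions of Theorem 2, for $n\ge1$, $k\ge0$ and $m\ge6$,
$$
\mathbb E\operatorname{err}_m(\widehat{\mathcal A}_n+\mathcal P_k)
\le\frac Km\big(V_k+\sigma_{k+1}\log^2(e+B)\big)\Big(\tau_n+M\sqrt{2n/B}\Big).
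$$

*Proof.* Appendix D. ∎

## 5 Applications

We now specialize the bounds to some common input models.

### 5.1 Series with Bounded Coefficients

Let $U=\sum_j\alpha_j\xi_je_j$, where $(\alpha_j)\in\ell^2$ is positive and nonincreasing and the $\xi_j$ are independent and uniform on $[-1,1]$. For $\mathcal A=\mathcal A_n+\mathcal P_k$ we have $\|Z\|^2\le\sum_{j>k}\alpha_j^2=3V_k$. Theorem 1(iii) gives
$$
\mathcal E_{n+k+m}\le\frac{24\,V_k}{m-1}\sum_{i>n}\lambda_i,
$$
with no logarithm and no fourth moment.

Now reweight this law by a likelihood $e^{-\Phi}$ as in Theorem 1(iii). Keep $\bar u=0$ and the prior's $\mathcal P_k$ and $V_k$, and compute $\mathcal C$ under the posterior. The same bound holds with $48$ in place of $24$ once $m-1\ge48\kappa V_k$, even if the posterior has well-separated modes.

### 5.2 Besov Priors and Lipschitz Functionals

Series with independent Laplace coefficients are log-concave but not uniformly log-concave, and Theorem 2 applies to them directly.

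For any log-concave law, if $\|\nabla f\|\le L$, then Theorem 1(i) gives
$$
\operatorname{err}_m(\mathcal P_k)\le\frac{5400\,L^2V_k}{m-5}.
$$
Here the features do not depend on $f$. With $m=k$, this improves the elementary truncation bound $L^2V_k$ by a factor of order $k$.

## 6 Discussion

**Summary and Conclusions.** Adding random directions to an active subspace removes the need for a conditional Poincaré constant and improves the convergence rate in (1). For log-concave inputs with polynomially decaying spectra, the resulting rate is optimal. Our bounds concern the augmented surrogate and make no claim about $\operatorname{err}(\mathcal A_n)$ itself. Like (1), they do not account for the cost of fitting the conditional expectation.

**Future Work.** We have not optimized the constant $5400$. Also, $S_n^2/n$ can greatly exceed $\sum_{j>n}s_j^2$ when the spectrum has a long plateau. We do not know whether the latter quantity can replace it in (3).

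## Appendix A. Log-Concave Laws

Log-concavity is preserved by products, continuous affine maps, normalized restriction to convex Borel sets, and weak limits. The support of a log-concave law is convex. For these facts see Borell (1974). We also use three published inequalities.

**Brascamp–Lieb (1976).** If a probability law on a Euclidean space has density $e^{-\Psi}$, with $\Psi-\frac t2\|\cdot\|^2$ convex and possibly infinite, and $t>0$, then $\operatorname{Var}f\le t^{-1}\mathbb E\|\nabla f\|^2$.

**Dilation (Lovász and Simonovits, 1993; Guédon, 1999).** For log-concave $X$, $r>0$ and $t\ge1$,
$$
\mathbb P(\|X\|>tr)\le\mathbb P(\|X\|>r)^{(t+1)/2}. \tag{4}
$$

**Moments (Paouris, 2006; Adamczak et al., 2014).** For centered log-concave $X$ and $p\ge1$,
$$
(\mathbb E\|X\|^p)^{1/p}\le K\Big((\mathbb E\|X\|^2)^{1/2}+p\,\|\operatorname{Cov}X\|_{\rm op}^{1/2}\Big). \tag{5}
$$

Inequalities (4) and (5) pass to Hilbert space by monotone convergence along finite-dimensional projections.

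**Lemma 1.** Let $X$ have log-concave law $\nu$, and let $\ell$ be a Borel linear map into $\mathbb R^q$, defined on a Borel subspace of full measure.

(a) The conditional law of $X$ given $\ell(X)$ is almost surely log-concave.

(b) If $q=1$, $a\in\mathbb R$ and $k\ge1$ is an integer, then the normalization of $(a+\ell(x))_+^k\,\nu(dx)$ is log-concave whenever its mass is positive and finite.

*Proof.* (a) Conditioning on the dyadic cube containing $\ell(X)$ restricts $\nu$ to a convex Borel set. As the cubes shrink, these restrictions almost surely converge weakly to the conditional law. This follows from martingale convergence applied to a countable convergence-determining class.

(b) Restrict $\nu\otimes\operatorname{Unif}[0,L]^k$ to the convex set $\{(x,w):w_i<a+\ell(x)\text{ for all }i\}$. Its first marginal is proportional to $\min\{L,(a+\ell(x))_+\}^k\nu(dx)$. Let $L\to\infty$. ∎

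**Lemma 2.** Let $\mathcal B$ be a closed ball centered at zero, or all of $\mathcal H$. Let $\nu$ be log-concave with $\nu(\Omega\cap\mathcal B)=1$. Suppose $\Psi$ is continuous and $\Psi-\frac t2\|\cdot\|^2$ is convex on $\mathcal B$, where $t>0$. If $d\pi\propto e^{-\Psi}d\nu$ is a probability law, then
$$
\operatorname{Var}_\pi f\le t^{-1}\mathbb E_\pi\|\nabla f\|^2
\qquad\text{for all }f\in C^1(\Omega).
$$

*Proof.* First suppose $\nu$ is carried by a compact convex set $\mathcal K\subset\Omega\cap\mathcal B$. Let $P_D$ project onto the first $D$ basis vectors. Then $P_Dx\to x$ uniformly on $\mathcal K$, and $P_D\mathcal K\subset\Omega\cap\mathcal B$ for large $D$. Apply Brascamp–Lieb to the normalization of $e^{-\Psi}(P_D)_\#\nu$ on the affine hull of its support. The compositions of $f$, $\nabla f$ and $\Psi$ with $P_D$ converge uniformly on $\mathcal K$, so the inequality passes to the limit.

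In general, exhaust the measure by increasing compact subsets of $\Omega\cap\mathcal B$. Their closed convex hulls are compact, and they remain in $\Omega\cap\mathcal B$ because $\Omega$ is open and convex. Apply the first case to the restrictions. Writing the variance as $\frac12\iint(f(x)-f(y))^2$, we conclude by monotone convergence. ∎

## Appendix B. A Poincaré Inequality for Random Measurements

In this appendix $X$ is a random element of a separable Hilbert space. The function $f$ is $C^1$ on an open convex set of full measure, and $f(X)$ is square integrable. The white noises $\Gamma=(\gamma_1,\dots,\gamma_m)$ are independent of $X$.

We repeatedly use two facts. Expected conditional variance can only increase when information is discarded. It is unchanged when independent randomness is added.

### B.1 The Law of the Back-Projection

**Lemma 3.** Fix $x\ne0$ and an integer $k\ge1$. The random sequence
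$$
v=\frac{\sum_{j=1}^{k+1}\gamma_j(x)\,\gamma_j}{\big(\sum_{j=1}^{k+1}\gamma_j(x)^2\big)^{1/2}}
$$
has density $c_k\,v(x)_+^k/\|x\|^k$ with respect to the law of a white noise, where $c_k$ depends only on $k$.

*Proof.* Identify $\hat x=x/\|x\|$ with its coordinate sequence. Write $\gamma_j=\zeta_j\hat x+\gamma_j'$, where $\zeta_j=\gamma_j(\hat x)$ is standard normal and independent of $\gamma_j'$. Then
$$
v=|\zeta|\,\hat x+\sum_j\frac{\zeta_j}{|\zeta|}\gamma_j'.
$$
Given $\zeta$, the last sum has the law of $\gamma_1'$. So $v$ differs in law from a white noise only in its independent component $v(\hat x)=|\zeta|$. That component has the chi density with $k+1$ degrees of freedom, which is $c_kz_+^k$ times the standard normal density. ∎

We call $v$ the *back-projection*. When $x=X$, it is a function of $(\Gamma,\Gamma X)$. If $\nu$ is log-concave, Fubini's theorem shows that almost every white noise $v$ is defined $\nu$-almost everywhere and satisfies $\int|v(x)|^k\,d\nu<\infty$. Hence Lemma 1(b) applies to the posteriors below.

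### B.2 Bounded Laws

**Lemma 4.** Suppose the law of $X$ is proportional to $e^{-\Phi}\nu$, with $\nu$, $\Phi$ and $\kappa$ as in Theorem 1(iii). If $\|X\|\le R$ and $m-1>8\kappa R^2$, then
$$
\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X)\le\frac{8R^2}{m-1-8\kappa R^2}\,\mathbb E\|\nabla f(X)\|^2.
$$

*Proof.* We may assume $R>0$. Lift $X$ to $\tilde X=(\sqrt3R,X)\in\mathbb R\oplus\mathcal H$. Extend each white noise by an independent standard normal coordinate $\xi_j$. The lifted measurements $\sqrt3R\,\xi_j+\gamma_j(X)$ are functions of $\Gamma X$ and independent randomness.

Let $(v_0,v)$ be their back-projection, and put $k=m-1$. By Lemma 3 and Bayes' formula, the law of $X$ given $(v_0,v)$ is proportional to
$$
e^{-\Phi(x)-\psi(x)}\,\big(\sqrt3R\,v_0+v(x)\big)_+^k\,\nu(dx),
\qquad \psi(x)=\tfrac k2\log(3R^2+\|x\|^2).
$$
For $\|x\|\le R$,
$$
\nabla^2\psi(x)=\frac{kI}{3R^2+\|x\|^2}-\frac{2k\,x\otimes x}{(3R^2+\|x\|^2)^2}
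\succeq\frac{k(3R^2-\|x\|^2)}{(3R^2+\|x\|^2)^2}\,I
\succeq\frac{k}{8R^2}\,I.
$$
Apply Lemmas 1(b) and 2 to this posterior, with $t=k/(8R^2)-\kappa$, and average over $(v_0,v)$. ∎

### B.3 Revealing a Random Radius

To handle unbounded laws, we reveal a random upper bound on $\|X\|$. The next lemma shows that this removes at most a fixed fraction of the variance of any function. Identity (7) in its proof is a weighted form of the variance identity of Efron and Johnstone (1990).

**Lemma 5.** Let $X$ be log-concave. Let $W$ be independent of $X$, with density $3w^{-4}$ on $[1,\infty)$, and put $R=W\|X\|$. Every square-integrable $f(X)$ satisfies
$$
\operatorname{Var}f(X)\le225\,\mathbb E\operatorname{Var}(f(X)\mid R).
$$

*Proof.* We may assume $X$ is not constant.

*Step 1: the law of the norm.* The law of $X$ has no atoms, since a one-dimensional log-concave law is either a point mass or has a density.

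The function $G(r)=\mathbb P(\|X\|\le r)$ is log-concave, so it can jump only at $r_0=\inf\{r:G(r)>0\}$. If $G(r_0)>0$, the restriction to the ball of radius $r_0$ would have convex support contained in a sphere. That support would be a single point, giving an atom. Thus $G$ is continuous.

Put $\Lambda=-\log(1-G)$. Then $\eta=\Lambda(\|X\|)$ is standard exponential. By (4),
$$
\Lambda(tr)\ge\tfrac{t+1}2\Lambda(r)\ge\sqrt t\,\Lambda(r)\qquad(t\ge1).
$$
So $\Lambda$ is strictly increasing on $\{0<G<1\}$. Its inverse $h$ satisfies $\|X\|=h(\eta)$ and
$$
h(x)\ge(x/y)^2\,h(y)\qquad(0<x\le y).
$$
Define $q(x)=h(x)^3e^{-x}$ and $N(y)=\int_0^yq$. It follows that
$$
N(y)\ge q(y)\int_0^y(x/y)^6\,dx=\frac{y\,q(y)}7. \tag{6}
$$

*Step 2: a formula for the conditional variance.* For $i=1,2$ put $f_i(x)=\mathbb E[f(X)^i\mid\eta=x]$, and define
$$
c(y)=\frac1{N(y)}\int_0^yf_1q,
\qquad
J(y)=\int_0^yf_2q-N(y)c(y)^2.
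$$
These functions are locally absolutely continuous, $J(0+)=0$, and almost everywhere
$$
c'=(f_1-c)\,q/N,
\qquad
J'=(f_2-2f_1c+c^2)\,q.
$$
Given $X$, the density of $R$ is $3\|X\|^3r^{-4}\mathbf 1\{\|X\|\le r\}$. Therefore
$$
\begin{aligned}
\mathbb E\operatorname{Var}(f(X)\mid R)
&=\int_0^\infty3r^{-4}\min_{a\in\mathbb R}\mathbb E\big[(f(X)-a)^2\|X\|^3\mathbf 1\{\|X\|\le r\}\big]\,dr\\
&=\int_0^\infty3r^{-4}J(\Lambda(r))\,dr
=\int_0^\infty\frac{J'(x)}{h(x)^3}\,dx\\
&=\mathbb E\big(f(X)-c(\eta)\big)^2.
\end{aligned} \tag{7}
$$
Call this quantity $\Delta$.

*Step 3: a Hardy inequality.* For $x<y$, Cauchy–Schwarz gives
$$
(c(y)-c(x))^2\le2x^{-1/2}\int_x^yc'(w)^2w^{3/2}\,dw.
$$
Using $e^{-x}\le1$ and integrating first in $x$ and $y$,
$$
\operatorname{Var}c(\eta)=\iint_{x<y}(c(y)-c(x))^2e^{-x-y}\,dx\,dy
\le4\int_0^\infty w^2c'(w)^2e^{-w}\,dw.
$$
By (6), $w|c'(w)|\le7|f_1(w)-c(w)|$. Jensen's inequality then gives $\operatorname{Var}c(\eta)\le196\Delta$. The triangle inequality for standard deviations yields
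$$
\sqrt{\operatorname{Var}f(X)}\le\sqrt\Delta+14\sqrt\Delta. \qquad\blacksquare
$$

### B.4 General Log-Concave Laws

**Proposition 3.** Let $X$ be log-concave, and put $\mathcal D=\mathbb E[\|X\|^2\|\nabla f(X)\|^2]$. Then
$$
\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X)\le\frac{5400}{m-5}\,\mathcal D\qquad(m\ge6), \tag{8}
$$
$$
\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X,\|X\|)\le\frac1{m-3}\,\mathcal D\qquad(m\ge4). \tag{9}
$$

*Proof.* Let $\nu$ be the law of $X$. We may assume it is not a point mass, so that $X\ne0$ almost surely.

For (8), let $R=W\|X\|$ as in Lemma 5, with $W$ independent of $(X,\Gamma)$. The law of $X$ given $(\Gamma,\Gamma X)$ is log-concave by Lemma 1(a). Applying Lemma 5 to it gives
$$
\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X)\le225\,\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X,R).
$$
Let $v$ be the back-projection of the first four measurements. By Lemma 3, the law of $X$ given $(v,R)$ is proportional to
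$$
\frac{v(x)_+^3}{\|x\|^3}\cdot\|x\|^3\,\mathbf 1\{\|x\|\le R\}\,\nu(dx).
$$
The powers of $\|x\|$ cancel. By Lemma 1(b), this law is log-concave, and it is carried by the ball of radius $R$.

The remaining $m-4$ noises $\Gamma'$ are independent of $(X,v,R)$. Lemma 4, applied conditionally with $\kappa=0$, gives
$$
\mathbb E\operatorname{Var}(f(X)\mid\Gamma,\Gamma X,R)
\le\mathbb E\operatorname{Var}(f(X)\mid v,R,\Gamma',\Gamma'X)
\le\frac8{m-5}\,\mathbb E[R^2\|\nabla f(X)\|^2].
$$
Since $\mathbb EW^2=3$ and $225\cdot8\cdot3=5400$, this proves (8).

For (9), put $k=m-1$ and let $v$ be the back-projection of all $m$ measurements. Let $T=\chi_k^2/\|X\|^2$, where $\chi_k^2$ is an independent chi-squared variable. The pair $(v,T)$ is a function of the conditioning variables in (9) and independent randomness.

Given $X=x$, the density of $T$ at $t$ is a constant times $\|x\|^kt^{k/2-1}e^{-t\|x\|^2/2}$. The law of $X$ given $(v,T)$ is therefore proportional to
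$$
e^{-T\|x\|^2/2}\,v(x)_+^k\,\nu(dx).
$$
Lemmas 1(b) and 2 give
$$
\mathbb E\operatorname{Var}(f(X)\mid v,T)\le\mathbb E\big[\|\nabla f(X)\|^2/T\big]=\frac{\mathcal D}{k-2}. \qquad\blacksquare
$$

## Appendix C. Proof of Theorem 1 and of (2)

We work in slightly greater generality, for use in Theorem 2. Let $Q$ be any bounded projection with range $\mathcal A^\perp$, and put $Z=Q(U-\bar u)$. Equip $\mathcal A^\perp$ with any equivalent Hilbert norm $\|\cdot\|_\circ$, and take the white noises with respect to that norm. Define
$$
g=\sup\big\{\langle\nabla f(U),h\rangle^2:h\in\mathcal A^\perp,\ \|h\|_\circ\le1\big\}.
$$

Since $I-Q$ vanishes on $\mathcal A^\perp$, we have $U=b(Y)+Z$ for an affine map $b$. If $\rho$ is log-concave, so is the law of $Z$ given $Y$, by Lemma 1(a). Apply (8) conditionally to $z\mapsto f(b(Y)+z)$, whose squared gradient norm in $(\mathcal A^\perp,\|\cdot\|_\circ)$ is $g$. Averaging over $Y$ gives
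$$
\mathbb E\operatorname{Var}(f(U)\mid Y,\Gamma,\Gamma Z)\le\frac{5400}{m-5}\,\mathbb E\big[\|Z\|_\circ^2\,g\big]. \tag{10}
$$

With $Q=P_{\mathcal A^\perp}$ and the original norm, this is Theorem 1(i). Part (ii) follows in the same way from (9). In part (iii), the conditional law of $Z$ is proportional to $e^{-\Phi(b(Y)+z)}$ times a log-concave conditional law of $\nu$, so Lemma 4 applies.

It remains to truncate. Let $\Gamma_DZ$ denote the measurements with each series stopped after $D$ terms. For fixed $\Gamma$ these are continuous affine functionals of $U$. Observing $(Y,\Gamma_DZ)$ therefore amounts to observing the projection of $U$ onto a subspace $\mathcal S_D$ of dimension at most $\dim\mathcal A+m$.

For any bounded continuous $F$, the almost sure convergence $\Gamma_DZ\to\Gamma Z$ gives
$$
\limsup_D\mathbb E\operatorname{err}(\mathcal S_D)
\le\lim_D\mathbb E\big(f(U)-F(Y,\Gamma,\Gamma_DZ)\big)^2
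=\mathbb E\big(f(U)-F(Y,\Gamma,\Gamma Z)\big)^2.
$$
The triple $(Y,\Gamma,\Gamma Z)$ takes values in a Polish space, so such $F$ are dense in $L^2$ of its law. Taking the infimum over $F$ proves (2). It also shows that the right side of (10) bounds $\mathcal E_{\dim\mathcal A+m}$. ∎

## Appendix D. Spectral Bounds

### D.1 Proof of Corollary 1

Put $Z_k=P_{\mathcal P_k^\perp}(U-\mathbb EU)$. Let $g\ge0$ be any random variable with $\mathbb Eg\le\tau$ and $\mathbb Eg^2\le\mu^2$, where $\tau>0$. For $p\ge2$, Hölder's inequality and interpolation between $L^1$ and $L^2$ give
$$
\mathbb E[\|Z_k\|^2g]\le(\mathbb E\|Z_k\|^{2p})^{1/p}\,\tau\,(\mu/\tau)^{2/p}.
$$
Choose $p=2\log(e+\mu/\tau)$, so that the last factor is at most $e$. By (5),
$$
\mathbb E[\|Z_k\|^2g]\le K\big(V_k+\sigma_{k+1}\log^2(e+\mu/\tau)\big)\,\tau. \tag{11}
$$

For $\mathcal A=\mathcal A_n+\mathcal P_k$ we have $\|Z\|\le\|Z_k\|$ and
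$$
\|P_{\mathcal A^\perp}\nabla f(U)\|^2\le g:=\|P_{\mathcal A_n^\perp}\nabla f(U)\|^2.
$$
Since $\mathbb Eg=\tau_n$, the claim follows from Theorem 1(i) and (11). If $\tau_n=0$, it follows from Theorem 1(i) alone. ∎

### D.2 Proof of Theorem 2

Assume $\operatorname{trace}\Sigma>0$, as otherwise there is nothing to prove. Write $X=U-\mathbb EU$ and $G=\nabla f(U)$.

*Step 1: balanced coordinates.* Let $\mathcal T=\mathcal C^{1/2}\Sigma^{1/2}$ have rank $\bar r\le\infty$, and choose orthonormal singular vectors with $\mathcal Tb_j=s_ja_j$ and $\mathcal T^*a_j=s_jb_j$. We may assume $r\le\bar r$. Put
$$
\psi_j=s_j^{-1/2}\mathcal C^{1/2}a_j,
\qquad
\varphi_j=s_j^{-1/2}\Sigma^{1/2}b_j.
$$
Then
$$
\langle\psi_i,\varphi_j\rangle=\delta_{ij},
\qquad
\Sigma^{1/2}\psi_j=\sqrt{s_j}\,b_j,
\qquad
\mathcal C^{1/2}\varphi_j=\sqrt{s_j}\,a_j.
$$
Hence the variables $\langle\psi_j,X\rangle$ are uncorrelated with variances $s_j$, and $\mathbb E\langle G,\varphi_j\rangle^2=s_j$.

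For finite $d\le\bar r$, define $Q_dh=h-\sum_{j\le d}\langle\psi_j,h\rangle\varphi_j$. We have
$$
Q_d\Sigma^{1/2}=\Sigma^{1/2}B_d,
\qquad B_d=I-\sum_{j\le d}b_j\otimes b_j,
$$
so $\mathbb E\|Q_dX\|^2\le\operatorname{trace}\Sigma$.

Let $\Pi$ be the orthogonal projection onto $(\ker\mathcal C)^\perp$, so that $G=\Pi G$ almost surely. As $d\to\bar r$, the operators $B_d$ converge strongly to the projection onto $\ker\mathcal T$. Since $\Sigma^{1/2}$ maps $\ker\mathcal T$ into $\ker\mathcal C$,
$$
\mathbb E\|\Pi Q_dX\|^2=\|\Pi\Sigma^{1/2}B_d\|_{\rm HS}^2\longrightarrow0. \tag{12}
$$

*Step 2: the choice of norm.* Take $\mathcal A=\operatorname{span}\{\psi_1,\dots,\psi_r\}$ and $Z=Q_rX$. Fix $\delta>0$, and put
$$
\beta=S_r+t^2s_{r+1}+\delta,
\qquad
\varepsilon=\frac{\beta}{t^2\operatorname{trace}\Sigma}.
$$
By (12), choose a finite $d$ with $r\le d\le\bar r$ and $\delta^{-1}\mathbb E\|\Pi Q_dX\|^2\le\beta/t^2$. On $\mathcal A^\perp$ define the equivalent Hilbert norm
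$$
\|h\|_\circ^2=\sum_{r<j\le d}\langle\psi_j,h\rangle^2+\delta^{-1}\|\Pi Q_dh\|^2+\varepsilon\|h\|^2. \tag{13}
$$
For $h\in\mathcal A^\perp$,
$$
\langle G,h\rangle=\sum_{r<j\le d}\langle G,\varphi_j\rangle\langle\psi_j,h\rangle+\langle G,\Pi Q_dh\rangle.
$$
By Cauchy–Schwarz, the variable $g$ in (10) is at most $\sum_{r<j\le d}\langle G,\varphi_j\rangle^2+\delta\|G\|^2$. It is also at most $\|G\|^2/\varepsilon$. Therefore
$$
\mathbb Eg\le S_r+\delta\operatorname{trace}\mathcal C,
\qquad
(\mathbb Eg^2)^{1/2}\le M/\varepsilon. \tag{14}
$$

*Step 3: concentration of the weight.* We have $Q_dZ=Q_dX$, and $\langle\psi_j,Z\rangle=\langle\psi_j,X\rangle$ for $j>r$. Thus
$$
\mathbb E\|Z\|_\circ^2\le S_r+2\beta/t^2\le3\beta.
$$
Formula (13) embeds $\mathcal A^\perp$ isometrically in a direct sum of three Hilbert spaces. The norm of a positive block operator is at most the sum of the norms of its diagonal blocks. So, with respect to $\|\cdot\|_\circ$, the covariance of $Z$ has operator norm at most $s_{r+1}+2\beta/t^2\le3\beta/t^2$.

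Inequality (5) with $p=4t$ gives $(\mathbb E\|Z\|_\circ^p)^{1/p}\le L:=K\sqrt\beta$. Consequently
$$
\mathbb E\big[\|Z\|_\circ^4\,\mathbf 1\{\|Z\|_\circ>eL\}\big]\le(eL)^{4-p}L^p=(eL)^4e^{-4t}.
$$
Split according to whether $\|Z\|_\circ\le eL$. Cauchy–Schwarz and (14) yield
$$
\begin{aligned}
\mathbb E[\|Z\|_\circ^2\,g]
&\le(eL)^2\big(\mathbb Eg+e^{-2t}M/\varepsilon\big)\\
&\le K\beta\,(S_r+\delta\operatorname{trace}\mathcal C)+Kt^2e^{-2t}M\operatorname{trace}\Sigma.
\end{aligned}
$$
Insert this into (10), whose right side bounds $\mathcal E_{r+m}$. Use $t^2e^{-2t}\le e^{-t}$ and let $\delta\to0$. This proves the first claim.

For (3), take $r=2n$, $m=n$ and $t=\sqrt n$, and use $S_{2n}\le S_n$ and $ns_{2n+1}\le S_n$. ∎

### D.3 Proof of Theorem 3

We begin with the standard excess risk argument for PCA (see Reiß and Wahl, 2020). Let $P$ and $\widehat P$ project onto $\mathcal A_n$ and $\widehat{\mathcal A}_n$. Since $\widehat P$ maximizes $\operatorname{trace}(\widehat P\,\widehat{\mathcal C}_B)$ among orthogonal projections of rank $n$,
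$$
\operatorname{trace}\big((I-\widehat P)\mathcal C\big)
\le\tau_n+\langle P-\widehat P,\ \mathcal C-\widehat{\mathcal C}_B\rangle_{\rm HS}
\le\tau_n+\sqrt{2n}\,\|\mathcal C-\widehat{\mathcal C}_B\|_{\rm HS}.
$$
Independence of the samples gives $\mathbb E\|\mathcal C-\widehat{\mathcal C}_B\|_{\rm HS}^2\le M^2/B$.

Let $U$ be independent of the samples, and put $g=\|(I-\widehat P)\nabla f(U)\|^2$. Then $\mathbb Eg\le\tau:=\tau_n+M\sqrt{2n/B}$ and $\mathbb Eg^2\le M^2$. Apply Theorem 1(i) conditionally on the samples, and bound $\|Z\|$ by $\|Z_k\|$. Now use (11), noting that $M/\tau\le\sqrt B$. The case $M=0$ is immediate. ∎

## Appendix E. Lower Bounds

### E.1 Proof of Proposition 1

Write $U=\sum_j\sqrt{\sigma_j}\,\xi_je_j$ with independent standard normal $\xi_j$, and take
$$
f(u)=\frac12\sum_{j\le2N}\sqrt{\lambda_j/\sigma_j}\,\langle u,e_j\rangle^2.
$$
Then $\nabla f(U)=\sum_{j\le2N}\sqrt{\lambda_j}\,\xi_je_j$, which gives the claims about $\mathcal C$ and $M$.

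We have $f(U)=\frac12\langle\xi,A\xi\rangle$, where $A$ is diagonal with entries $\sqrt{\sigma_j\lambda_j}$ for $j\le2N$ and zero afterwards. Observing $N$ linear functionals of $U$ amounts to observing $P\xi$, for an orthogonal projection $P$ on $\ell^2$ of rank at most $N$. The conditional expectation of $f(U)$ is $\frac12\langle\xi,PAP\xi\rangle$ plus a constant. By the Eckart–Young theorem, its error is
$$
\frac12\|A-PAP\|_{\rm HS}^2\ge\frac12\sum_{N<j\le2N}\sigma_j\lambda_j.
$$

For the last claim, let $U$ be standard Gaussian on $\mathbb R^{2m}$, let $f(u)=\|u\|^2/2$, and let $\mathcal A=\{0\}$. The same computation gives $\mathcal E_m\ge m/2$, while $\mathbb E[\|U\|^2\|\nabla f(U)\|^2]=4m(m+1)$. ∎

### E.2 Proof of Proposition 2

Let $U=\sum_j2^{-j}\xi_je_j$ with independent standard exponential $\xi_j$. We regard $\xi_j=2^j\langle u,e_j\rangle$ as a linear functional of $u$. Given $N$, put
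$$
d=N+2,\qquad T=\xi_1+\dots+\xi_d,\qquad\Theta=(\xi_1,\dots,\xi_d)/T.
$$
The vector $\Theta$ is uniform on a simplex of dimension $N+1$, and it is independent of $T$ and $(\xi_j)_{j>d}$. Choose a nonzero smooth function $\phi$ supported in $[0,1]$. For $L\ge1$, define
$$
f=\phi(T-L)\,|\Theta|^2,
\qquad a_L=\mathbb E\,\phi(T-L)^2>0.
$$
This $f$ is smooth on $\ell^2$, and it and its gradient are bounded on the support of $\rho$.

On that support, the derivative of $f$ along any unit vector in the hyperplane $\ker T$ is at most $2^{d+1}|\phi(T-L)|/L$ in absolute value. Since $\lambda_1$ is at least the Rayleigh quotient of $\mathcal C$ at the normal to this hyperplane,
$$
\sum_{i>1}\lambda_i\le\mathbb E\|P_{\ker T}\nabla f(U)\|^2\le4^{d+1}a_L/L^2.
$$

Now let $\dim\mathcal S\le N$. The projection $P_{\mathcal S}U$ is determined by $T$, $(\xi_j)_{j>d}$ and $N$ fixed linear functionals of $\Theta$. Some unit vector $w$ parallel to the simplex is annihilated by all those functionals. Therefore
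$$
\operatorname{err}(\mathcal S)\ge a_L\,\mathbb E\operatorname{Var}\big(|\Theta|^2\mid P_{w^\perp}\Theta\big).
$$
Given $P_{w^\perp}\Theta$, the vector $\Theta$ is uniform on a chord, along which $|\Theta|^2$ is a monic quadratic in arc length. On a chord of length $\ell$, such a quadratic has variance at least $\ell^4/180$.

Let $\varrho$ be the inradius of the simplex. If $\Theta$ lies within $\varrho/2$ of the center, then $\ell\ge\varrho$, whatever $w$ is. Hence $\mathcal E_N\ge c_Na_L$ for some $c_N>0$ that does not depend on $L$. Letting $L\to\infty$ proves the claim. ∎
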